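\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.05in]{geometry}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{df}{Definition}[section]
\newtheorem{rmq}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Approximate controllability of the whole history]{Approximate controllability of the whole history for a heat equation with non-instantaneous impulses, memory and a logarithmic delay term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
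The one-dimensional semilinear heat equation with non-instantaneous impulses, memory and a delay $r$ is known to be approximately controllable at the final time $T$ from any open set. We ask when the solution can be kept uniformly close to an arbitrary continuous target during all of $[T-r,T]$. We consider bounded solutions, a bounded memory nonlinearity, and a delay term that is a bounded perturbation of a nonzero multiple of an odd nondecreasing function $\varphi$. Let $\varphi$ be unbounded and of regular logarithmic growth. Then a time $2r$ after the last impulse suffices if $\int^\infty ds/(s\sqrt{\varphi(s)})$ diverges, and a time $3r$ suffices otherwise. If the control region is not dense and the last impulse is bounded, both times are optimal, and no time suffices when $\varphi$ is bounded, linear or a power.
\end{abstract}

\maketitle

\section{Introduction}

Non-instantaneous impulses, introduced by Hern\'andez and O'Regan \cite{HO}, model interventions that begin abruptly and last for some time. Together with memory and delay, they are usually treated as disturbances which controllability should survive. Guevara and Leiva \cite{GL1,GL2} proved results of this kind for instantaneous impulses, using a technique of Bashirov and his coauthors \cite{BG}. Leiva, Zouhair, Entekhabi and Delgado \cite{LZED} then studied the system
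\begin{equation}\label{sys}
\left\{
\begin{aligned}
&\omega_t-\omega_{xx}=\mathbf 1_\theta u+\int_0^tM(t,s)\,g(\omega(s-r,x))\,ds\\
&\hspace{24mm}+f(t,\omega(t-r,x),u(t,x)), && t\in\textstyle\bigcup_{i=0}^N(s_i,t_{i+1}],\\
&\omega(t,0)=\omega(t,\pi)=0,\\
&\omega(t,x)=h(t,x), && t\in[-r,0],\\
&\omega(t,x)=G_i(t,\omega(t,x),u(t,x)), && t\in(t_i,s_i],\ 1\le i\le N.
\end{aligned}\right.
\end{equation}
Here $x\in I=(0,\pi)$, $r>0$, $0=s_0<t_1<s_1<\dots<s_N<t_{N+1}=T$, and $\theta\subset I$ is open and nonempty. They showed that the values $\omega(T)$ are dense in $L^2(I)$ when $f$ is bounded in terms of the delayed state. Their control acts during a final interval shorter than $r$, so the large values it creates never enter the delayed terms.

The value $\omega(T)$ does not determine the delay term after time $T$. For that one needs the whole history $\omega|_{[T-r,T]}$. Controllability of histories is a classical subject for linear retarded systems \cite{MT,NY}. For the heat equation with a localized control, null controllability with a linear delay term is studied in \cite{ABDM}, and the accumulated memory is controlled in \cite{CZZ} by moving the control region. We refer to \cite{CCEM} for a recent survey of equations with memory. The tracking results of \cite{BZ,DL,ABM} prescribe the solution along a time interval, but only through a boundary output or finitely many point values. We know of no earlier result on the density of the histories of \eqref{sys} when $\theta$ is a fixed small set.

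In this paper we strengthen the conclusion of \cite{LZED} to uniform approximation on $[T-r,T]\times I$, and we find the minimal time. We work with bounded solutions. Under the pointwise form of the growth condition of \cite{LZED}, any continuous path can be followed after $s_N$ outside a small set of times, which does not contain $T$ (Theorem \ref{general}). The real difficulty is to remove this exceptional set, and that depends on $f$. Suppose that $g$ is bounded and
\[
f(t,y,u)=a\varphi(y)+\text{a bounded function},\qquad a\neq0,
\]
where $\varphi$ is odd and nondecreasing. If $\varphi$ is of logarithmic type (Definition \ref{log}), our main result, Theorem \ref{main}, shows that the histories are dense for $T\ge T_*$, where
\begin{equation}\label{Tstar}
T_*=\begin{cases}s_N+2r&\text{if }\ \mathcal I(\varphi)=\infty,\\ s_N+3r&\text{if }\ \mathcal I(\varphi)<\infty,\end{cases}
\qquad\quad \mathcal I(\varphi)=\int^\infty\frac{ds}{s\sqrt{\varphi(s)}}.
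\end{equation}
This integral is of Keller--Osserman type. If $\theta$ is not dense and $G_N$ is bounded, the histories are not dense for $T<T_*$. Under the same two conditions they are never dense when $\varphi$ is bounded or a power (Theorem \ref{never}). In particular, a nonlinear delay term can create a controllability property that the linear equation does not have.

The idea is to use the delay term as a control distributed over all of $I$. To do so we prescribe $\omega$ on most of $[T-2r,T-r]$ by fast switching. The solution is very large during the switches. We cover them with still larger oscillating solutions, on which $\varphi$ averages to zero. Modifying a nonlinearity by a fast signal is the principle of dither \cite{ZS}. Here the signal must itself solve the equation outside $\theta$. This ties its size to its frequency and leads to \eqref{Tstar}.

Section \ref{sec2} fixes the setting and reduces the problem to one with a free endpoint. Section \ref{sec3} constructs the switching and oscillating solutions. Section \ref{sec4} contains the theorems, their proofs and some open problems.

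\section{Formulation of the Problem}\label{sec2}

Let $P=\partial_t-\partial_x^2$, and let $S(t)$ be the Dirichlet heat semigroup on $I$. Let $C_0$ be the space of continuous functions on $\bar I$ that vanish at both ends. Controls belong to $L^2((0,T)\times I)$. A \emph{solution} of \eqref{sys} is a bounded measurable function that satisfies the last two lines of \eqref{sys} and is given on each $(s_i,t_{i+1}]$ by the variation of constants formula, starting from $\omega(s_i)$. We always assume the following.
\begin{itemize}
\item[(H1)] $M\in L^\infty((0,T)^2)$, the functions $f$ and $g$ are continuous, and $|f(t,y,u)|\le\rho(|y|)$ for some continuous $\rho$.
\item[(H2)] $h$ is bounded, and for at least one control there is a solution on $[-r,s_N]$.
\end{itemize}
Solvability has to be assumed, as in \cite{LZED}, because the impulse relations are implicit. After $s_N$, every control gives a unique continuation by the method of steps. We fix a solution as in (H2) and denote by $\omega^0$ its continuation with $u=0$. It is continuous on $(s_N,T]\times\bar I$.

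\begin{df}
System \eqref{sys} is \emph{approximately history controllable} if, for every $z\in C([T-r,T];C_0)$ and every $\eps>0$, there are a control and a corresponding solution with
\[
\sup_{T-r\le t\le T}\|\omega(t)-z(t)\|_{L^\infty(I)}<\eps .
\]
\end{df}

\begin{df}\label{log}
A function $\varphi\in C^\infty(\R)$ is of \emph{logarithmic type} if it is odd, nondecreasing and unbounded, and there are constants $p>0$ and $C_k$ such that, for large $s$,
\[
s\varphi'(s)\le p\,\frac{\varphi(s)}{\log s},\qquad |s^k\varphi^{(k)}(s)|\le C_k\varphi(s)\quad(k\ge2).
\]
\end{df}

For such a function put $\Phi(L)=\varphi(e^L)$, so that $\mathcal I(\varphi)=\int^\infty\Phi^{-1/2}\,dL$. Integrating the first inequality gives
\begin{equation}\label{Phi}
\Phi(cL)\le c^p\,\Phi(L)\qquad(c\ge1,\ L\text{ large}).
\end{equation}
Hence $|\varphi(s)|\le C\log^p(2+|s|)$ and, for all $s\in\R$ and $k\ge0$,
\begin{equation}\label{der}
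0\le\varphi'(s)\le C(1+|s|)^{-1/2},\qquad |(s\partial_s)^k\varphi(s)|\le C_k\min\{|s|,\,1+|\varphi(s)|\}.
\end{equation}

For a compact interval $J=[t',t'']$, let $\cV(J)$ be the space of all $V\in C(J\times\bar I)$ such that $V(t,0)=0$ and the distribution $PV$ is bounded in the interior. Nothing is required at $x=\pi$. For $F\in L^\infty(J\times I)$ put
\[
[F]_J=\inf\{\|V\|_\infty:\ V\in\cV(J),\ PV=F\}.
\]
This is a norm. Duhamel's formula and the bound $\|S(t)\|_{L^2\to L^\infty}\le Ct^{-1/4}$ give
\begin{equation}\label{L2}
[F]_J\le C\|F\|_{L^2(J\times I)}.
\end{equation}
Moreover, if $\psi\in C(\bar I)$ and $\psi(0)=0$, there is $V\in\cV(J)$ with
\begin{equation}\label{solve}
PV=F,\qquad V(t')=\psi,\qquad \|V\|_\infty\le\|\psi\|_\infty+3[F]_J .
\end{equation}
Indeed, take $V_1$ with $PV_1=F$ and $\|V_1\|_\infty\le\frac32[F]_J$. Then add the solution of the heat equation with initial value $\psi-V_1(t')$ and boundary values constant in time.

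We write the uncontrolled right-hand side as
\[
\cN[\omega](t,x)=f(t,\omega(t-r,x),0)+\int_0^tM(t,s)\,g(\omega(s-r,x))\,ds .
\]
A \emph{left solution} is a function $\omega=\omega^0+y$, where $y\in\cV([-r,T])$ vanishes for $t\le s_N$ and $P\omega=\cN[\omega]$ in $(s_N,T)\times I$. On an interval of length at most $r$, the function $\cN[\omega]$ is determined by earlier values. Thus left solutions can be built step by step with \eqref{solve}. \emph{Right solutions} are defined by exchanging the two endpoints of $I$.

\begin{lem}\label{glue}
There is a smooth function $\chi:\bar I\to[0,1]$ with the following property. If $\omega^-$ is a left solution and $\omega^+$ is a right solution, then $\omega=\chi\omega^-+(1-\chi)\omega^+$ solves \eqref{sys} for a control which, after time $s_N$, is bounded and vanishes outside $\theta$.
\end{lem}

\begin{proof}
Take an interval $[x_1,x_2]\subset\theta$, and let $\chi=1$ on $[0,x_1]$ and $\chi=0$ on $[x_2,\pi]$. By interior parabolic estimates, $\partial_x(\omega^\pm-\omega^0)$ is bounded on $[s_N,T]\times[x_1,x_2]$. Hence $P\omega$ is bounded for $t>s_N$. It equals $\cN[\omega]$ outside $\theta$, because $\cN$ acts at each $x$ separately. For $x\in\theta$, let $u(t,x)$ be the smallest root of
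\[
u+f(t,\omega(t-r,x),u)=P\omega(t,x)-\int_0^tM(t,s)\,g(\omega(s-r,x))\,ds .
\]
By (H1) this root exists and is bounded. It is measurable, being a lower semicontinuous function of $t$, of $\omega(t-r,x)$ and of the right-hand side. Finally, $\omega-\omega^0$ is continuous and vanishes on the parabolic boundary of $(s_N,T)\times I$, so it is given by Duhamel's formula.
\end{proof}

Since $\omega$ is a convex combination of $\omega^-$ and $\omega^+$, it is close to a target wherever both of them are. By symmetry, it will therefore suffice to construct left solutions.

\section{Approximate Controllability of the Linear Equation}\label{sec3}

\subsection{Fast switching}
The first lemma uses the flatness method of Laroche, Martin and Rouchon \cite{LMR}.

\begin{lem}\label{switch}
Let $J=[t',t'']$ and $\delta>0$, and let $q^*\in C(J\times\bar I)$ vanish for $t=t'$ and for $x=0$. There are finitely many times $\sigma_i\in(t',t'')$, a function $q$ with $q(t')=0$ and $\sup|q-q^*|\le\delta$, and a constant $C$, with the following property. For each small $l>0$ there is $y_l\in\cV(J)$ such that $Py_l=0$ and
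\[
y_l=q\quad\text{if }\min_i|t-\sigma_i|\ge l,\qquad\qquad |y_l|\le C\quad\text{if }x\le\sqrt l .
\]
\end{lem}

\begin{proof}
Choose a polynomial $Q(t,x)$, odd in $x$, with $|Q-q^*|\le\delta/2$. Let $t'=\sigma_0<\sigma_1<\dots$ be a partition of $J$. Put $Q_0=0$ and, for each interior point $\sigma_i$,
\[
Q_i(t,x)=\sum_{k\ge0}\frac{(t-\sigma_i)^k}{k!}\,\partial_x^{2k}Q(\sigma_i,x).
\]
These are polynomial solutions of the heat equation, odd in $x$. Let $q=Q_i$ on the subinterval that starts at $\sigma_i$. If the partition is fine enough, then $|q-q^*|\le\delta$.

Let $H$ be of Gevrey class $3/2$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Put
\[
Z_l(t)=\sum_{i\ge1}H\Big(\frac{t-\sigma_i}{l}\Big)\,\partial_x(Q_i-Q_{i-1})(t,0),\qquad
y_l=\sum_{k\ge0}Z_l^{(k)}(t)\,\frac{x^{2k+1}}{(2k+1)!}.
\]
We have $|Z_l^{(k)}|\le C^{k+1}l^{-k}(k!)^{3/2}$. So the series converges with all its derivatives, $Py_l=0$, and $|y_l|\le C\sum_k(Cx^2/l)^k(k!)^{-1/2}$. When $\min_i|t-\sigma_i|\ge l$, the series is the Taylor expansion of $q(t,\cdot)$.
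\end{proof}

\subsection{Oscillating solutions}
In the rest of this section $l\in(0,r)$ and $a\ne0$ are fixed, and $\varphi$ is of logarithmic type. Constants may depend on $l$, $r$, $a$ and $\varphi$. We write $[\,\cdot\,]$ for $[\,\cdot\,]_{[-r,r]}$.

\begin{df}
A \emph{screen} is a sequence of pairs $v_n,w_n\in\cV([-r,r])$ such that, as $n\to\infty$:
\begin{itemize}
\item[(S1)] $Pv_n=0$ and $\|Pw_n-a\varphi(v_n)\|_\infty\to0$;
\item[(S2)] $v_n\to0$ and $w_n\to0$ uniformly on $\{|t|\ge13\sqrt l\}$;
\item[(S3)] $|w_n|\to\infty$ in measure on $\{|t|\le l,\ x\ge\sqrt l\}$;
\item[(S4)] $[\varphi(w_n)]\to0$.
\end{itemize}
\end{df}

To localize oscillations in time we use the heat version of the lens transform \cite{Ni}. Put
\[
\gamma=\sqrt{l+t^2/l},\qquad \tau=\arctan\frac tl,\qquad \xi=\frac x\gamma,\qquad
\mu=\gamma^{-1/2}e^{-\xi^2\tan\tau/4},\qquad \nu=\frac{\gamma^2}{\mu}.
\]
Using $\tau'=\gamma^{-2}$, $\gamma\gamma'=\tan\tau$ and $\gamma^3\gamma''=1$, one finds
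\begin{equation}\label{lens}
P\big(\mu\,Y(\tau,\xi)\big)=\nu^{-1}\big(\partial_\tau-\partial_\xi^2-\xi^2/4\big)Y .
\end{equation}
For $(t,x)\in[-r,r]\times\bar I$, the variable $\tau$ ranges over a compact interval $\cT\subset(-\frac\pi2,\frac\pi2)$, and $0\le\xi\le X:=\pi/\sqrt l$. The functions $\mu$, $\nu$ and the Jacobian are smooth and positive on $\cT\times[-X,X]$. We have $\xi\le1/4$ on the set in (S2), and $\xi\ge1/\sqrt2$ on the set in (S3).

For large $\lambda$, let $W_\lambda$ be the odd solution of $W''=(2i\lambda^2-\xi^2/4)W$ with $W'(0)=2\zeta$, where $\zeta=(1+i)\lambda$. By \eqref{lens}, the function $\mu\re(e^{2i\lambda^2\tau}W_\lambda(\xi))$ solves the heat equation. We have
\[
W_\lambda(\xi)=2\sinh\zeta\xi-\frac1{4\zeta}\int_0^\xi\sinh(\zeta(\xi-\eta))\,\eta^2\,W_\lambda(\eta)\,d\eta,
\]
so Gronwall's lemma gives
\begin{equation}\label{W}
|W_\lambda|\le3e^{\lambda\xi}\ \text{ on }[0,X],\qquad W_\lambda=e^{(1+i)\lambda\xi}\big(1+O(\lambda^{-1})\big)\ \text{ on }[\tfrac14,X].
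\end{equation}

Next we solve the heat equation with an oscillating source. A \emph{profile} is a measurable function $F(\tau,\beta,\xi)$ on $\cT\times\R^2$ that is odd in $\xi$ and satisfies $F(\tau,\beta+\pi,\xi)=-F(\tau,\beta,\xi)$. We also require that $F$ and $\partial_\tau F$ be continuous in $(\tau,\beta)$ for each $\xi$, and that
\[
\|F\|_*=\sup\,(|F|+|\partial_\tau F|)<\infty.
\]
We write $F^\lambda(t,x)=F(\tau,2\lambda^2\tau,\xi)$.

For $0<s\le\pi$, let $\cK(s,\cdot)$ be the even function with Fourier transform
\[
\widehat\cK(s,\kappa)=\frac{e^{-s\kappa^2/2}}{2\,(1+e^{-\pi\kappa^2/2})}.
\]
Since $(1+e^{-\pi\kappa^2/2})^{-1}-1$ is a Schwartz function, $\int_0^\pi\!\int_\R(1+|\eta|)^j|\cK(s,\eta)|\,d\eta\,ds$ is finite for every $j$. Define
\[
\cR_\lambda F(\tau,\beta,\xi)=\lambda^{-2}\int_0^\pi\!\!\int_\R\cK(s,\eta)\,F(\tau,\beta-s,\xi-\eta/\lambda)\,d\eta\,ds .
\]
This is a continuous profile, and $\cR_\lambda$ commutes with $\partial_\tau$. If $F$ vanishes for $|\xi|\notin Z$, then for every $j$
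\begin{equation}\label{tail}
|\cR_\lambda F|\le C_j\,\lambda^{-2}\,\big(1+\lambda\dist(|\xi|,Z)\big)^{-j}\sup|F| .
\end{equation}
We have $2\partial_s\widehat\cK=-\kappa^2\widehat\cK$ and $2\widehat\cK(0,\kappa)+2\widehat\cK(\pi,\kappa)=1$. An integration by parts in $s$ therefore gives $(2\lambda^2\partial_\beta-\partial_\xi^2)\cR_\lambda F=F$. With $D=\mathbf 1_{|\xi|\le X}(\partial_\tau-\xi^2/4)$, formula \eqref{lens} yields
\begin{equation}\label{par}
P\big(\mu\,(\cR_\lambda F)^\lambda\big)=\nu^{-1}(F+D\cR_\lambda F)^\lambda .
\end{equation}
For nonsmooth $F$ this holds in distributions, by mollification in $(\beta,\xi)$.

Now let $F_m$ be finitely many profiles, vanishing for $|\xi|\notin Z_m\subset[0,X]$. Apply \eqref{par} to $\nu F_m$ with frequency $\lambda_m$ and sum over $m$. Estimating the terms that contain $D$ by \eqref{L2}, and using \eqref{tail}, we obtain
\begin{equation}\label{avg}
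\Big[\sum_mF_m^{\lambda_m}\Big]\le C\sup_{0\le\xi\le X}\ \sum_m\frac{\|F_m\|_*}{\lambda_m^2\,\big(1+\lambda_m\dist(\xi,Z_m)\big)} .
\end{equation}

We shall also use the Tur\'an--Nazarov inequality \cite{Na}. There is an absolute constant $C$ such that, for distinct integers $n_1,\dots,n_d$, complex numbers $c_1,\dots,c_d$, and any set $E\subset[0,2\pi]$ of positive measure,
\begin{equation}\label{TN}
\sum_{j=1}^d|c_j|\le\Big(\frac{C}{|E|}\Big)^{d-1}\sup_{\beta\in E}\Big|\sum_{j=1}^dc_je^{in_j\beta}\Big| .
\end{equation}

\begin{lem}\label{one}
If $\mathcal I(\varphi)=\infty$, there is a screen with $v_n=0$.
\end{lem}

\begin{proof}
Fix $\eps>0$. We construct $w_n$ with $Pw_n=0$ that satisfy (S2), (S3) and $\limsup_n[\varphi(w_n)]\le C\eps$, where $C$ does not depend on $\eps$. A diagonal choice then proves the lemma.

\emph{Step 1: the frequencies.} Take an odd integer $K>100$ with $K^2\ge100^p$. For large $j$ put
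\[
\lambda_j=K^j,\qquad L_j=\max\{L\le\lambda_j:\ \Phi(L)\le\eps\lambda_j^2\}.
\]
Then $L_j\to\infty$, and \eqref{Phi} gives $L_{j+1}\ge100L_j$. Moreover $\sum_jL_j/\lambda_j=\infty$. This is clear if $L_j=\lambda_j$ infinitely often. Otherwise $\Phi(L_j)=\eps\lambda_j^2$ for all large $j$, and it follows from $\mathcal I(\varphi)=\infty$ because
\[
\int_{L_{j-1}}^{L_j}\Phi^{-1/2}\,dL\le K\eps^{-1/2}L_j/\lambda_j .
\]

Given a large $n$, put $\xi_n=1/2$ and $\xi_{j+1}=\xi_j+L_j/\lambda_j$ for $j\ge n$. Let $n'\ge n$ be the first index with $\xi_{n'+1}>X$. For $n\le j,m\le n'$ define
\[
\ell_j(\xi)=\lambda_j(\xi-\xi_j)+20L_{j-1},\qquad
Y_j=e^{\ell_j(0)}\re\big(e^{2i\lambda_j^2\tau}W_{\lambda_j}(\xi)\big),\qquad
U_m=\sum_{j=m}^{n'}Y_j,
\]
and let $w_n=\mu U_n$. Then $Pw_n=0$ and $|Y_j|\le3e^{\ell_j(\xi)}$. For $\xi\le1/4$ we have $\ell_j\le-\lambda_j/4+20\lambda_{j-1}\le-\lambda_j/20$, which proves (S2).

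\emph{Step 2: averaging.} Divide $[0,X]$ into its intersections $Z_n$ with $[0,\xi_{n+1})$ and $Z_m$ with $[\xi_m,\xi_{m+1})$, $n<m\le n'$. On $Z_m$,
\begin{equation}\label{upper}
\ell_m\le\tfrac65L_m,\qquad \ell_{m+1}\le20L_m,\qquad \ell_j\le-80L_{j-1}\quad(j\ge m+2).
\end{equation}
So $|\mu U_m|\le e^{21L_m}$ there. For $j\ge m$ the ratio $\lambda_j^2/\lambda_m^2$ is an odd integer, and $\varphi$ is odd. Hence
\[
\mathbf 1_{Z_m}(\xi)\,\varphi(\mu U_m)=F_m^{\lambda_m}
\]
for a profile $F_m$ that depends on $\tau$ only through $\mu$. By \eqref{der} and \eqref{Phi},
\[
\|F_m\|_*\le C\,\Phi(21L_m)\le C\eps\lambda_m^2.
\]
If $\xi\in Z_j$ and $|m-j|\ge2$, then $Z_{m-1}$ or $Z_{m+1}$ lies between $\xi$ and $Z_m$. Thus $\lambda_m\dist(\xi,Z_m)\ge L_{m-1}/K$. Since $\sum_{m\ge n}K/L_{m-1}\le1$ for large $n$, estimate \eqref{avg} gives
\begin{equation}\label{layers}
\Big[\sum_mF_m^{\lambda_m}\Big]\le C\eps .
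\end{equation}

\emph{Step 3: the lower frequencies.} Fix $\xi\in Z_m$ with $\xi\ge1/2$, and put $A=e^{\ell_m(\xi)}\ge e^{20L_{n-1}}$. For $n\le j<m$,
\[
20L_{n-1}\le\ell_j(\xi)\le\lambda_j(\xi-\xi_{j+1})+\tfrac65L_j\le\tfrac1{16}\,\ell_{j+1}(\xi).
\]
Therefore $|U_n-U_m|\le CA^{1/16}$. By \eqref{upper}, also $|U_m-Y_m-Y_{m+1}|\le1$, where $Y_{n'+1}=0$.

As a function of $\beta=2\lambda_m^2\tau$, the sum $Y_m+Y_{m+1}$ is a trigonometric polynomial with at most four terms. By \eqref{W}, one of its coefficients has modulus at least $A/4$. By \eqref{TN}, the set
\[
E_\xi=\{\tau\in\cT:\ |Y_m+Y_{m+1}|\le A^{1/2}\}
\]
has measure at most $CA^{-1/6}$. Outside $E_\xi$, the numbers $U_n$ and $U_m$ have the same sign and modulus at least $A^{1/2}/2$. This proves (S3).

By \eqref{der}, the difference $|\varphi(\mu U_n)-\varphi(\mu U_m)|$ is at most $CA^{1/16}$ on $E_\xi$, and at most $CA^{1/16-1/4}$ elsewhere. So its square has integral at most $CA^{-1/24}$ over $\cT$. For $\xi<1/2$ we have $m=n$, and the difference is zero. It follows that $\varphi(w_n)-\sum_mF_m^{\lambda_m}\to0$ in $L^2$. Together with \eqref{L2} and \eqref{layers}, this completes the proof.
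\end{proof}

When the integral converges, we let one oscillation generate a second one through the nonlinearity. The second has only polynomial size in its frequency.

\begin{lem}\label{two}
If $\mathcal I(\varphi)<\infty$, there is a screen.
\end{lem}

\begin{proof}
Since $\Phi^{-1/2}$ is nonincreasing and integrable at infinity, $\Phi(\lambda)/\lambda^2\to\infty$. Fix an integer $d>p+1$. With $\lambda=n$, put
\begin{gather*}
Y(\beta,\xi)=e^{-\lambda/2}\re\big(e^{i\beta}W_\lambda(\xi)\big),\qquad F=a\,\mathbf 1_{|\xi|\le X}\,\nu\,\varphi(\mu Y),\\
V=\sum_{j=0}^{d-1}\cR_\lambda(-D\cR_\lambda)^jF,\qquad v_n=\mu Y^\lambda,\qquad w_n=\mu V^\lambda .
\end{gather*}
By \eqref{Phi}, \eqref{der} and \eqref{W}, each derivative $\partial_\tau^kF$ is $O(\Phi(\lambda))$, hence $O(\lambda^p)$. For $|\xi|\le3/8$ it is $O(e^{-\lambda/8})$. Each application of $\cR_\lambda$ gains a factor $\lambda^{-2}$ in the uniform bounds.

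\emph{Proof of (S1).} Clearly $Pv_n=0$. By \eqref{par} the sum telescopes, and
\[
Pw_n-a\varphi(v_n)=-\nu^{-1}\big((-D\cR_\lambda)^dF\big)^\lambda=O(\lambda^{p-2d}).
\]

\emph{Proof of (S2).} For $\xi\le1/4$ we have $v_n=O(e^{-\lambda/4})$. Suppose that the $\tau$-derivatives of a profile are polynomially bounded in $\lambda$, and decay faster than every power of $\lambda$ on $|\xi|\le c$. By \eqref{tail}, its image under $\cR_\lambda$ has the same properties with $c-1/(8d)$ in place of $c$. Starting from $c=3/8$, we get $V\to0$ uniformly on $|\xi|\le1/4$.

\emph{Proof of (S3).} Fix $\xi\in(1/2,X)$ and put $\Lambda=\Phi(\lambda(\xi-\frac12))$. By \eqref{Phi}, $\Lambda$ is comparable to $\Phi(\lambda)$, and $\Phi(L+O(1))/\Phi(L)\to1$ as $L\to\infty$. For bounded $\eta$, formula \eqref{W} gives
\[
Y(\beta-\lambda\xi,\ \xi-\eta/\lambda)=e^{\lambda(\xi-1/2)-\eta}\big(\cos(\beta-\eta)+O(\lambda^{-1})\big).
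\]
Thus the bounded functions $\Lambda^{-1}F(\tau,\beta-\lambda\xi,\xi-\eta/\lambda)$ tend to $a\nu(\tau,\xi)\sgn\cos(\beta-\eta)$. The convergence is uniform where $\eta$ is bounded and the cosine stays away from zero. The terms of $V$ with $j\ge1$ are $O(\lambda^{-4}\Lambda)$. Since $\cK$ is integrable, we obtain, uniformly in $(\tau,\beta)$,
\[
\frac{\lambda^2}{\Lambda}V(\tau,\beta-\lambda\xi,\xi)\to a\nu(\tau,\xi)\,U(\beta),\qquad
U(\beta)=\int_0^\pi\!\!\int_\R\cK(s,\eta)\sgn\cos(\beta-s-\eta)\,d\eta\,ds .
\]
The function $U$ is continuous and periodic, and $2U'-U''=\sgn\cos\beta$. Between consecutive zeros of the cosine it is therefore analytic and not identically zero. Hence its zero set has measure zero. So the measure of $\{\tau\in\cT:|U(2\lambda^2\tau+\lambda\xi)|\le\delta\}$ tends to zero with $\delta$, uniformly in $\lambda\ge1$. Since $\Lambda/\lambda^2\to\infty$, we conclude that $|w_n|\to\infty$ in $\tau$-measure for each such $\xi$. Integration in $\xi$ gives (S3).

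\emph{Proof of (S4).} We use local polynomial approximation, in the manner of Yomdin \cite{Yo}. The profile $\Psi=\mathbf 1_{|\xi|\le X}\varphi(\mu V)$ satisfies $\Psi^\lambda=\varphi(w_n)$ and $|\Psi|\le B:=C\log^p\lambda$. Extend it constantly in $\tau$ to the right of $\cT$, and let $\widetilde\Psi$ be its mean over $[\tau,\tau+\lambda^{-3/2}]$, with $\beta$ and $\xi$ fixed. Then $\|\widetilde\Psi\|_*\le3B\lambda^{3/2}$, and \eqref{avg} gives $[\widetilde\Psi^\lambda]\le CB\lambda^{-1/2}\to0$.

Fix $(\beta,\xi)$ and divide $\cT$ into $O(\lambda)$ intervals of length at most $1/\lambda$. On each of them, $\mu V$ is within $C\lambda^{p-d}\le C/\lambda$ of a Taylor polynomial in $\tau$ of degree less than $d$. This polynomial has at most $d$ intervals of monotonicity, and $\varphi$ is monotone and Lipschitz. Hence $\Psi(\cdot,\beta,\xi)$ is within $C/\lambda$ of a function of total variation at most $C\lambda B$.

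The points $\tau\in\cT$ with $2\lambda^2\tau\equiv\beta\pmod{2\pi}$ have spacing $\pi\lambda^{-2}$. The corresponding intervals $[\tau,\tau+\lambda^{-3/2}]$ overlap at most $C\lambda^{1/2}$ times. So the sum of $|\Psi-\widetilde\Psi|(\tau,\beta,\xi)$ over these points is at most $C\lambda^{3/2}B+C\lambda$. Integrating over $\beta\in[0,2\pi]$ and dividing by $2\lambda^2$, we get
\[
\int_\cT|\Psi-\widetilde\Psi|(\tau,2\lambda^2\tau,\xi)\,d\tau\le CB\lambda^{-1/2}.
\]
Thus $\|\Psi^\lambda-\widetilde\Psi^\lambda\|_{L^2}^2\le CB^2\lambda^{-1/2}\to0$, and \eqref{L2} gives (S4).
\end{proof}

\section{Approximate Controllability of the Semilinear System}\label{sec4}

We begin with what holds without any structure on $f$ and $g$. As in \cite{GL2,LZED}, the point is that on a short interval the delayed terms are already known.

\begin{thm}\label{general}
Assume (H1) and (H2). For every $z\in C([s_N,T];C_0)$ and $\eps>0$, there are a control and a set $E\subset[s_N,T)$ with $|E|<\eps$ such that
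\[
\|\omega(t)-z(t)\|_{L^\infty(I)}<\eps\qquad\text{for all }t\in[s_N,T]\setminus E.
\]
In particular, the values $\omega(T)$ are dense in $C_0$ and in $L^2(I)$.
\end{thm}

\begin{proof}
Divide $[s_N,T]$ into finitely many intervals $J=[t',t'']$ of length at most $r$. Suppose that a left solution is known up to $t'$, and let $\tilde\omega$ be a continuation to $J$ given by \eqref{solve}. Let $\kappa(t)$ be continuous, zero near $t'$, and equal to one outside a small neighbourhood of $t'$. Apply Lemma \ref{switch} to $q^*=\kappa\,(z-\tilde\omega)$ with $\delta=\eps/2$. Then $\tilde\omega+y_l$ is also a continuation. It is within $\eps/2$ of $z$, except on a set of times that is as small as we wish and does not contain $t''$. Do this on each interval in turn, repeat for a right solution, and apply Lemma \ref{glue}.
\end{proof}

For the whole history we use the following hypotheses. The second is needed only for the negative statements.
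\begin{itemize}
\item[(H3)] $g$ is bounded, and $f(t,y,u)=a\varphi(y)+b(t,y,u)$, where $a\ne0$, $b$ is bounded, and $\varphi$ is continuous, odd and nondecreasing.
\item[(H4)] $\theta$ is not dense in $I$, and either $N=0$ or $G_N$ is bounded.
\end{itemize}

\begin{thm}\label{main}
Assume (H1)--(H3) with $\varphi$ of logarithmic type, and let $T_*$ be given by \eqref{Tstar}.
\begin{itemize}
\item[(i)] If $T\ge T_*$, then \eqref{sys} is approximately history controllable.
\item[(ii)] If $T<T_*$ and (H4) holds, then it is not.
\end{itemize}
\end{thm}

\begin{thm}\label{never}
Assume (H1)--(H4). Suppose that $\varphi$ is bounded, or that for some $C$ and $\alpha\in(0,1]$ and all large $s$,
\[
\varphi(2s)\le C\varphi(s),\qquad \log\varphi(s)\ge(\log s)^\alpha .
\]
Then \eqref{sys} is not approximately history controllable, whatever the value of $T$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{main}(i)]
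Put $J_1=[T-2r,T-r]$ and $J_2=[T-r,T]$. We may assume that the target $z$ is smooth on $J_2\times\bar I$. Fix $\eps>0$. By Lemma \ref{glue}, it suffices to find a left solution that is within $C\eps$ of $z$ on $J_2$, where $C$ depends only on $r$.

Write $\cN[\omega](t)=a\varphi(\omega(t-r))+\mathcal B[\omega](t)$. Since $b$ and $g$ are bounded and continuous, $\mathcal B$ takes convergence in measure up to time $t-r$ to convergence in $L^2$ up to time $t$.

\emph{Step 1: the desired state on $J_1$.} For small $\delta>0$, we look for $\hat\omega$, equal to $\omega^0$ before $T-2r$, such that
\[
f(t,\hat\omega(t-r,x),0)=Pz(t,x)-\int_0^{t-\delta}M(t,s)\,g(\hat\omega(s-r,x))\,ds,\qquad t\in J_2 .
\]
The right-hand side is bounded in advance. As $y\to\pm\infty$, the function $f(t,y,0)$ tends to opposite infinities, uniformly in $t$. So we can solve in time steps of length $\delta$, taking the smallest root. This gives a bounded measurable $\hat\omega$ with $|\cN[\hat\omega]-Pz|\le\delta\|M\|_\infty\|g\|_\infty$ on $J_2$.

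Approximate $\hat\omega-\omega^0$ on $J_1\times\bar I$, boundedly and in measure, by a continuous function $q^*$. We choose $q^*$ to vanish for $x=0$ and for $t=T-2r$, and to equal $z-\omega^0$ for $t=T-r$. Apply Lemma \ref{switch} to $q^*$, and extend $q$ by zero to earlier times. If these approximations are close enough, $\omega^*=\omega^0+q$ satisfies
\begin{equation}\label{ideal}
\|\cN[\omega^*]-Pz\|_{L^2(J_2\times I)}<\eps,\qquad \|\omega^*(T-r)-z(T-r)\|_\infty<\eps .
\end{equation}
From now on $q$ and the times $\sigma_i$ are fixed.

\emph{Step 2: the screens.} Let $l$ be so small that the intervals $|t-\sigma_i|\le13\sqrt l$ are disjoint and lie in the interior of $J_1$. Let $E_l$ be their union, so that $|E_l|=O(\sqrt l)$. Put
\[
\Sigma_l=\bigcup_i\{(t,x):\ |t-\sigma_i|\le l,\ \sqrt l\le x\le\pi\}.
\]
Outside $\Sigma_l$, the function $y_l$ is bounded independently of $l$. Take a screen from Lemma \ref{one} or Lemma \ref{two}, and set
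\[
v(t)=\sum_iv_n(t-\sigma_i),\qquad w(t)=\sum_iw_n(t-\sigma_i),\qquad t\in J_1 .
\]
At each time, all terms but at most one are uniformly small by (S2). Also $\varphi$ is Lipschitz and $\varphi(0)=0$. Hence, as $n\to\infty$, the functions $v$ and $w$ tend to zero uniformly for $t\notin E_l$, we have $|w|\to\infty$ in measure on $\Sigma_l$, and
\begin{equation}\label{sum}
\|Pw-a\varphi(v)\|_\infty\to0,\qquad [\varphi(w)]_{J_1}\to0 .
\end{equation}
Below, $o(1)$ denotes a nonnegative quantity whose $\limsup$ as $n\to\infty$ tends to zero as $l\to0$.

\emph{Step 3: the solution before $J_1$.} If $\mathcal I(\varphi)=\infty$, then $v=0$, and we take $\omega=\omega^0$ up to $T-2r\ge s_N$. Otherwise we take $\omega=\omega^0$ up to $T-3r\ge s_N$, and
\[
\omega(t)=\omega^0(t)+v(t+r)+e_0(t),\qquad T-3r\le t\le T-2r .
\]
Here $e_0$ is given by \eqref{solve}, with $Pe_0=0$ and $e_0(T-3r)=-v(T-2r)$. It tends to zero uniformly as $n\to\infty$. This defines a left solution up to $T-2r$, because $\cN[\omega]=\cN[\omega^0]$ until then.

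In both cases, consider on $J_1$ the function
\[
\varphi(\omega(t-r))-\varphi(v(t))-\varphi(\omega^0(t-r)).
\]
For large $n$ it is bounded independently of $l$ and $n$, since $\varphi$ is Lipschitz. For $t\notin E_l$ it tends to zero uniformly, and so does $(\omega-\omega^0)(t-r)$. The continuity of $\mathcal B$ and \eqref{sum} now give
\[
\|\cN[\omega]-\cN[\omega^0]-Pw\|_{L^2(J_1\times I)}=o(1).
\]

\emph{Step 4: the solution on $J_1$.} At time $T-2r$ we have $y_l=0$ and $\|\omega-\omega^0-w\|_\infty=o(1)$. By the last estimate, \eqref{L2} and \eqref{solve}, we can continue the left solution by
\[
\omega=\omega^0+y_l+w+e_1\quad\text{on }J_1,\qquad \|e_1\|_\infty=o(1).
\]
In particular $|\omega-\omega^*|=o(1)$ uniformly for $t\in J_1\setminus E_l$. We claim that
\begin{equation}\label{key}
\|\varphi(\omega)-\varphi(w)-\varphi(\omega^*)\|_{L^2(J_1\times I)}=o(1).
\end{equation}
For $t\notin E_l$, the function in \eqref{key} is uniformly $o(1)$. The set $E_l\times I$ has measure $O(\sqrt l)$, so the contribution of $\varphi(\omega^*)$ on it is $o(1)$. On its part outside $\Sigma_l$, the difference $\omega-w$ is bounded independently of $l$ for large $n$. Hence so is $\varphi(\omega)-\varphi(w)$, and this part also contributes $o(1)$. Finally, on $\Sigma_l$ with $l$ fixed, $\omega-w$ stays bounded as $n\to\infty$, while $|w|\to\infty$ in measure. By \eqref{der}, $\varphi(\omega)-\varphi(w)$ tends to zero there, boundedly and in measure. This proves \eqref{key}.

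\emph{Step 5: the solution on $J_2$.} By Steps 3 and 4, the distance in measure between $\omega$ and $\omega^*$ on $[-r,T-r]\times I$ is $o(1)$. Combining \eqref{ideal}, \eqref{sum}, \eqref{key} and \eqref{L2}, we find
\[
[\cN[\omega]-Pz]_{J_2}\le C\eps+o(1),\qquad \|\omega(T-r)-z(T-r)\|_\infty\le\eps+o(1).
\]
By \eqref{solve}, the left solution continues to $J_2$ as $\omega=z+e_2$, with $\|e_2\|_\infty\le C\eps+o(1)$. It remains to choose $l$ small and then $n$ large.
\end{proof}

The negative statements rest on a local bound that holds for every control. Its proof is a doubling argument of the kind used by Domar \cite{Do} and by Pol\'a\v cik, Quittner and Souplet \cite{PQS}.

\begin{lem}\label{bound}
Let $a\neq0$. Let $\varphi$ be continuous, odd, nondecreasing and unbounded, with $\varphi(2s)\le C\varphi(s)$ for large $s$. Let $k\ge1$. Suppose that, for some positive, nonincreasing and summable sequence $(\delta_n)$, the numbers
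\[
m_{0,n}=2^n,\qquad m_{j+1,n}=\delta_n^2\,\varphi(m_{j,n})
\]
satisfy $m_{k,n}\to\infty$. Let $Q'\Subset Q$ be open rectangles, and let $B>0$. If $y_0,\dots,y_k\in C(Q)$ satisfy
\[
|Py_0|\le B,\qquad |Py_j-a\varphi(y_{j-1})|\le B\quad(1\le j\le k),\qquad |y_k|\le B,
\]
then $|y_{k-1}|$ is bounded on $Q'$ by a constant independent of $y_0,\dots,y_k$.
\end{lem}

\begin{proof}
Descending induction on $j$ shows that $m_{j,n}\to\infty$ for all $j\le k$. Ascending induction shows that $m_{j,n+1}\le C_1m_{j,n}$ for large $n$. We shall choose constants $c_0=1$ and $c_1,\dots,c_k\in(0,1]$, in this order. Say that a point has \emph{level} $n$ if $|y_j|\ge c_jm_{j,n}$ there for some $j\le k$.

We claim the following for all $n$ beyond a threshold that does not depend on the functions. If $(t,x)$ has level $n$ and
\[
\Gamma=[t-\delta_n^2,t]\times[x-\delta_n,x+\delta_n]\subset Q,
\]
then $\Gamma$ contains a point of level $n+1$.

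Suppose not. Then $|y_i|\le C_1c_im_{i,n}$ on $\Gamma$ for every $i$. Take $j$ with $|y_j(t,x)|\ge c_jm_{j,n}$. For large $n$ we have $j<k$, because $|y_k|\le B$. The equation for $y_j$ gives $\delta_n^2|Py_j|\le Cm_{j,n}$ on $\Gamma$, with $C$ independent of the $c_i$. Rescale $\Gamma$ to unit size and apply the interior H\"older estimate. It shows that $y_j$ has constant sign and $|y_j|\ge c_jm_{j,n}/2$ on the rectangle of the same form with $\kappa\delta_n$ in place of $\delta_n$. On this rectangle, for large $n$, the function $Py_{j+1}$ has constant sign and modulus at least $\kappa'\varphi(m_{j,n})$. Testing against a nonnegative bump function adapted to the rectangle gives
\[
\sup_\Gamma|y_{j+1}|\ge\kappa''\delta_n^2\,\varphi(m_{j,n})=\kappa''m_{j+1,n}.
\]
The positive constants $\kappa,\kappa',\kappa''$ depend on $c_j$, but not on $n$ or on $c_{j+1},\dots,c_k$. Choosing $c_{j+1}<\kappa''/C_1$ gives a contradiction and proves the claim.

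Now fix $n$ so large that, in addition, $\sum_{i\ge n}(\delta_i+\delta_i^2)<\dist(Q',\partial Q)$. A point of level $n$ in $Q'$ would lead to points of arbitrarily high level in a compact subset of $Q$. This contradicts continuity. Hence $|y_{k-1}|\le m_{k-1,n}$ on $Q'$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{main}(ii) and \ref{never}]
Let $k=\lfloor(T-s_N)/r\rfloor-1$, so that $s_N+(k+1)r\in(T-r,T]$. Choose $\eta\in(0,r)$ with $s_N+(k+1)r-\eta>T-r$, and with $\eta<s_N-t_N$ if $N\ge1$. Choose an open interval $I'\subset I\setminus\bar\theta$. Put $Q=(s_N-\eta,s_N)\times I'$ and fix $Q'\Subset Q$. For any solution $\omega$, define on $Q$
\[
y_j(t,x)=\omega(t+(j+1)r,x),\qquad -1\le j\le k .
\]
Thus $y_k$ is a piece of the final history. By (H2)--(H4), there is $B\ge2$, independent of the control, such that $|y_{-1}|\le B$ and, if $k\ge0$,
\[
|Py_0|\le B,\qquad |Py_j-a\varphi(y_{j-1})|\le B\quad(1\le j\le k).
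\]
If $k=-1$, the first bound already excludes density. Let $k\ge0$. We show that there is a constant $C$, independent of the control, such that
\begin{equation}\label{obst}
|y_k|\le2\ \text{ on }Q\quad\Longrightarrow\quad |Py_k|\le C\ \text{ on }Q' .
\end{equation}
This is clear if $k=0$ or if $\varphi$ is bounded. In the other cases it follows from Lemma \ref{bound}, once we have found a suitable sequence $(\delta_n)$.

In Theorem \ref{never}, take $\delta_n=n^{-2}$. By induction, $\log m_{j,n}\ge c\,n^{\alpha^j}$ for $j\le k$ and large $n$, with $c>0$. So $m_{k,n}\to\infty$.

In Theorem \ref{main}(ii), the only case left is $k=1$ with $\mathcal I(\varphi)<\infty$. The doubling condition follows from \eqref{Phi}. The numbers $\alpha_n=(1+\varphi(2^n))^{-1/2}$ are nonincreasing and summable. By dominated convergence, we can choose $n_1<n_2<\dots$ with $\sum_n\alpha_{\max(n,n_i)}\le2^{-i}$. Then $\delta_n=\sum_i\alpha_{\max(n,n_i)}$ is nonincreasing and summable, and $\delta_n/\alpha_n\to\infty$. So $m_{1,n}\to\infty$.

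Finally, suppose that the stationary target $z=\sin jx$ can be approximated. Passing to the limit in \eqref{obst} in the sense of distributions gives $j^2|\sin jx|\le C$ on $Q'$. This is false for large $j$.
\end{proof}

\begin{rmq}
Assume (H1), (H2) and (H4), let $g$ be bounded, and let
\[
f=a\sgn(y)\,|y|^\sigma\log^p(1+|y|),\qquad a\ne0,\quad \sigma,p\ge0,\quad \sigma+p>0 .
\]
For $\sigma=0$, the function $f/a$ differs from one of logarithmic type by a bounded function. So the theorems settle this family completely:
\begin{center}
\begin{tabular}{l|l}
parameters & approximately history controllable\\ \hline
$\sigma=0$, \ $0<p\le2$ & if and only if $T\ge s_N+2r$\\
$\sigma=0$, \ $p>2$ & if and only if $T\ge s_N+3r$\\
$\sigma>0$ & for no $T$
\end{tabular}
\end{center}
\end{rmq}

\begin{rmq}
Under (H1)--(H4), the length $r$ of the final window cannot be increased. Indeed, if $|\omega|\le2$ on a longer window, then $P\omega$ is bounded outside $\theta$ for $t$ near $T$, independently of the control. Hence $\sin jx$ cannot be approximated for large $j$.
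\end{rmq}

\subsection{Open Problem}
The screens use the oddness of $\varphi$, and the proof of Theorem \ref{main} uses the boundedness of $g$. What is the minimal time when $f$ grows at different rates at $+\infty$ and $-\infty$, or when $g$ is unbounded?

\subsection{Open Problem}
Theorem \ref{main}(i) also gives density in $C([T-r,T];L^2(I))$, but the negative statements are proved only for the uniform norm. Is \eqref{Tstar} still the minimal time for the weaker norm?

\subsection{Open Problem}
Lemma \ref{glue} and the lens transform use the geometry of an interval. Does Theorem \ref{main}(i) hold in smooth bounded domains of higher dimension?

\end{document}
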